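\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pc}{\partial^{\tt C}}
\newcommand{\Model}{\mathcal{M}}
\newcommand{\ind}{{\rm i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Clarke Subdifferentials of Semialgebraic Lipschitz Functions\\ Are Nonexpansive Images of Convex Subdifferentials}
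\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work shows that the Clarke subdifferential of every Lipschitz semialgebraic function on $\R^n$ factors as $\pc f=\Lambda\circ\partial g$, where $g$ is a Lipschitz convex function and $\Lambda$ is a single-valued nonexpansive map, both semialgebraic. The same holds in every polynomially bounded o-minimal structure, and it fails for general difference-of-convex functions. Factorizations of this kind give proximal-type methods that solve exactly one convex subproblem per iteration and have no spurious critical points. For constrained problems, every cluster point of a bounded sequence with a feasible start is a Fritz John point in Clarke's sense. For a suitable pair with $\Lambda\circ\partial g\subseteq\pc f$ and a generic linear perturbation of the objective, every bounded sequence of the unconstrained method converges linearly, and for almost every starting point its limit is a local minimizer. Neither Clarke regularity nor weak convexity is needed. We prove that $g$ and $\Lambda$ exist, but do not bound the cost of computing them.
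\end{abstract}

\section{Introduction}\label{sec:intro}

Nonsmooth and nonconvex problems from stochastic programming, engineering design and learning are usually solved by exploiting structure. The functions are split into convex and (weakly) concave components, the latter are linearized, and the resulting convex model is minimized. Sempere, de Oliveira and Royset \cite{SOR} give a general version of this scheme for constrained problems and prove that it accumulates at \emph{model-critical} points. Their framework raises two questions: which problems have a useful model, and what does model criticality say about the problem itself?

It may say very little. Write $f(x)=x$ as the sum of the convex function $2|x|$ and the concave function $x-2|x|$. If the oracle for the second component returns the subgradient $-1$ at the origin, the model is $2|y|-y$, and the origin is model critical for a linear function. The difficulty is that subgradients of the components, chosen independently, need not add up to a subgradient of the sum.

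The known remedies keep the decomposition and explore more subgradients or directions. Pang, Razaviyayn and Alvarado \cite{PRA} enumerate or sample the almost active pieces of a finite maximum, see also \cite[\S 6]{SOR}. The bundle method in \cite{Joki} has an escape procedure for reaching Clarke stationarity. Recent methods obtain directional stationarity from finite families of smooth minorants \cite{LHP}, random perturbations \cite{FY}, or random search directions \cite{GH}. For generic semialgebraic problems, convergence to local minimizers is known under weak convexity \cite{DD} or Clarke regularity \cite{DDJ}. These assumptions exclude concave kinks, such as those of the reliability problems in \cite{SOR}.

We ask instead whether the decomposition can be chosen so that a subgradient of one component determines, in a stable way, the right subgradient of the other. For Lipschitz functions definable in a polynomially bounded o-minimal structure, in particular for semialgebraic and globally subanalytic ones, it can. Theorem~\ref{thm:main} provides a Lipschitz convex function $g$ and a nonexpansive map $\Lambda$, both definable, such that
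\begin{equation}\label{eq:fact}
\pc f(x)=\Lambda\big(\partial g(x)\big)\qquad\text{for all }x\in\R^n .
\end{equation}
Thus one convex function carries all the nonsmoothness of $f$, and one Lipschitz map carries all its nonconvexity. For this class of functions we also obtain the following.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every constrained problem has a convex model of the form used in \cite{SOR} that depends continuously on a primal-dual stability center. With exactly solved subproblems, bounded iterates and a feasible start, all cluster points are Fritz John points in Clarke's sense (Theorem~\ref{thm:conv}).
\item There is a pair with $\Lambda\circ\partial g\subseteq\pc f$ such that, for generic $a\in\R^n$, all bounded sequences of the method applied to $f-\inner{a}{\cdot}$ converge linearly, and for almost every starting point the limit is a local minimizer (Theorem~\ref{thm:generic}). The pair does not depend on $a$. Compact feasible sets are covered with no constraint qualification (Corollary~\ref{cor:constr}).
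\end{enumerate}

Formula \eqref{eq:fact} extends to nonconvex functions the Lipschitz parametrization of subdifferential graphs due to Minty \cite{Minty}, which is known locally for prox-regular functions \cite{PR}. For general semialgebraic functions, the closest result we know is that the graph has dimension $n$ \cite{DL}. The formula implies that $f$ is difference-of-convex (DC), a property observed in one variable in \cite[\S 5]{KL} and proved for many particular classes in \cite{NPR}. It is strictly stronger than that property (Example~\ref{ex:dc}). In real geometry, continuous semialgebraic maps are known to become $C^1$ after a suitable triangulation \cite{OS}. Here the map $\nabla f$ is discontinuous, and the change of variables is a convex subdifferential.

In brief, we must find a convex $g$ with $\norm{\nabla^2f\,v}\le\norm{\nabla^2g\,v}$ for all $v$. Unlike $\pm\nabla^2f\preceq\nabla^2g$, this inequality can be destroyed by adding a convex function to $g$, so singularities cannot be treated one at a time. We build $g$ in $n$ stages, one for each eigenvalue of its Hessian. The use of distances to sets of decreasing dimension comes from Lipschitz stratifications \cite{Mos,NV}, and the device of differentiating along a definable choice of almost worst points comes from \cite{Gro}.

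Section~\ref{sec:pre} collects the prerequisites. Section~\ref{sec:model} states the factorization and derives the model, and Section~\ref{sec:algo} analyzes the algorithm. The factorization is proved in Section~\ref{sec:proof}. Section~\ref{sec:generic} treats generic problems and Section~\ref{sec:conc} concludes. Four auxiliary estimates are proved in Appendix~\ref{ap}.

\paragraph{Notation:} We write $\partial$ and $\pc$ for the convex and Clarke subdifferentials, $N_X$ for the normal cone, $\varphi^*$ for the convex conjugate, and $\ind_A^*$ for the support function of $A$. Norms are Euclidean and $\mathbb B$ is the closed unit ball. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. A matrix $M$ with $n$ columns has singular values $\sigma_i(M)=\lambda_i(M^\top M)^{1/2}$, and
\begin{equation}\label{eq:CF}
\sigma_i(M)=\min_{\dim\mathcal V=n-i+1}\ \max_{v\in\mathcal V,\ \norm v=1}\norm{Mv},\qquad i=1,\dots,n.
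\end{equation}

\section{Problem Statement and Prerequisites}\label{sec:pre}

Fix a polynomially bounded o-minimal expansion of the real field \cite{vdDM}. The word \emph{definable} refers to it, and may be read throughout as \emph{semialgebraic}. We consider
\begin{equation}\label{pb}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad c(x)\le0,
\end{equation}
where $X\ne\emptyset$ is closed and convex, and $f,c:\R^n\to\R$ are Lipschitz and definable. If $X$ is bounded, local Lipschitz continuity is enough, since we may compose $f$ and $c$ with the projection onto a large ball.

\paragraph{Improvement function.} As in \cite{SS,ANR,SOR}, for a fixed $\rho\ge0$ we set
\[
H(y;x)=\max\{f(y)-\tau_f(x),\,c(y)\},\qquad \tau_f(x)=f(x)+\rho[c(x)]_+ .
\]
Note that $H(x;x)=[c(x)]_+$.

\paragraph{Definable families.} A family of sets or maps indexed by a parameter $t$ is definable if it is so jointly in $t$ and the variable. We freely use cell decomposition, the monotonicity theorem, definable choice, uniform finiteness, and the inequality $\dim(\overline S\setminus S)<\dim S$, see \cite{vdDM}. We need three further facts.
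\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item If $m:(0,1]\to[0,1]$ is definable and tends to $0$ at $0$, then $m(\theta)\le C\theta^\varepsilon$ for some $C$ and some rational $\varepsilon>0$ \cite{Mil}.
\item Let $Y_t\subseteq\R^n$ be a definable family with $\dim Y_t\le j$. Then $Y_t$ is covered by the graphs of finitely many definable families of maps $\R^j\to\R^{n-j}$, each in its own orthogonal coordinates, with Lipschitz constants independent of $t$. This follows from the L-regular decomposition with parameters \cite[Prop.~1.4]{KP} and McShane's extension formula.
\item If $f$ is locally Lipschitz and definable, then $\dim\gph\pc f=n$, by the projection formula in \cite{BDLS}. Along any Lipschitz curve $\gamma$, for almost every $s$, one has $(f\circ\gamma)'(s)=\inner{w}{\gamma'(s)}$ for all $w\in\pc f(\gamma(s))$ \cite[Thm.~5.8]{DDKL}.
\end{enumerate}

\paragraph{Graphical convergence and regularization.}
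\begin{enumerate}[label=(F\arabic*),start=4,itemsep=1pt]
\item Let differentiable convex functions $\varphi_\nu$ converge pointwise to a finite function $\varphi$. Then the convergence is locally uniform, and the gradients are uniformly bounded on bounded sets. If $x_\nu\to x$, all cluster points of $\nabla\varphi_\nu(x_\nu)$ lie in $\partial\varphi(x)$. Every element of $\partial\varphi(x)$ is the limit of $\nabla\varphi_\nu(x_\nu)$ for some $x_\nu\to x$ \cite[Thms.~7.17 and 12.35]{RW}.
\item If $e-\frac1{2t}\norm\cdot^2$ is finite and concave, then $x\mapsto\max_y\{e(y)-\frac1t\norm{x-y}^2\}$ has the $\frac2t$-Lipschitz gradient $\frac2t(y(x)-x)$, where $y(x)$ is the unique maximizer \cite{LL}.
\end{enumerate}

\section{Model and Necessary Optimality Conditions}\label{sec:model}

The following is our main result. Its proof is given in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
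Let $f_1,\dots,f_m:\R^n\to\R$ be Lipschitz and definable. There exist a definable Lipschitz convex function $g:\R^n\to\R$ and definable nonexpansive maps $\Lambda_i:\R^n\to\R^n$ such that
\[
\pc f_i(x)=\Lambda_i\big(\partial g(x)\big)\qquad\text{for all }x\in\R^n,\ i=1,\dots,m.
\]
\end{theorem}

In particular, the Clarke stationary points of $f_i$ are exactly the points $\prox_g(z)$ where $z$ solves the square Lipschitz system $\Lambda_i(z-\prox_g(z))=0$. For the algorithms, one inclusion suffices.

\begin{definition}[Matched pair]
Let $f$ be Lipschitz and definable. We call $(g,\Lambda)$ a \emph{matched pair} for $f$ if $g$ is definable, Lipschitz and convex, $\Lambda$ is definable and $\frac12$-Lipschitz, and $\Lambda(\partial g(x))\subseteq\pc f(x)$ for all $x$.
\end{definition}

Replacing $g$ by $2g$ and $\Lambda_i$ by $\Lambda_i(\cdot/2)$ in Theorem~\ref{thm:main} gives matched pairs with a common $g$.

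\begin{prop}\label{prop:dc}
If $(g,\Lambda)$ is a matched pair for $f$, then $g\pm f$ are convex and $\partial(g\pm f)=(I\pm\Lambda)\circ\partial g$. Consequently, for all $x,y\in\R^n$ and $\zeta\in\partial g(x)$,
\begin{equation}\label{eq:descent}
\big|f(y)-f(x)-\inner{\Lambda(\zeta)}{y-x}\big|\le g(y)-g(x)-\inner{\zeta}{y-x}.
\end{equation}
\end{prop}
\begin{proof}
By symmetry we treat $g+f$. For $\mu>0$, let $\phi=g+\frac\mu2\norm\cdot^2$ and $P=\nabla\phi^*$. The map $P$ is Lipschitz and onto, $I-\mu P$ is nonexpansive, and $z-\mu P(z)\in\partial g(P(z))$. Hence $v=\Lambda\circ(I-\mu P)$ is $\frac12$-Lipschitz with $v(z)\in\pc f(P(z))$, and $S=I+v$ is a bi-Lipschitz bijection. Define $\psi$ by
\[
\psi(S(z))=\inner{S(z)}{P(z)}-(\phi+f)(P(z)).
\]
By (F3) and Fubini's theorem, $(\phi+f)\circ P$ has gradient $DP^\top S$ almost everywhere. So $\nabla\psi=P\circ S^{-1}$ almost everywhere, and then everywhere by continuity.

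Almost everywhere, the Hessian $DP(I+Dv)^{-1}$ of $\psi$ is symmetric and congruent to $(I+Dv)^\top DP$. Thus the matrices $(I+sDv)^\top DP$, $s\in[0,1]$, are symmetric and have constant rank. They are positive semidefinite for $s=0$, hence for $s=1$, and $\psi$ is convex. The definition of $\psi$ now reads $\psi^*=\phi+f$, and
\[
\partial(\phi+f)(x)=(\nabla\psi)^{-1}(x)=S(P^{-1}(x))=\mu x+(I+\Lambda)(\partial g(x)).
\]
Since $\mu>0$ is arbitrary, $g+f$ is convex with the stated subdifferential. The subgradient inequalities for $g\pm f$ give \eqref{eq:descent}.
\end{proof}

The converse implication is false: a DC decomposition does not yield a factorization.

\begin{example}\label{ex:dc}
Let $q:\R\to\R$ be $C^2$ with compact support and infinitely many simple zeros, and let $f(x)=|x_2-q(x_1)|-|x_2|$. This function is Lipschitz and DC. Suppose that $\Lambda\circ\partial g\subseteq\pc f$ for some finite convex $g$ and some $L$-Lipschitz map $\Lambda=(\Lambda^1,\Lambda^2)$.

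Let $s$ be a simple zero of $q$. Since $\partial_2f=-2$ on $\{0<x_2<q(x_1)\}$, there is $\zeta\in\partial g(s,0)$ with $\Lambda^2(\zeta)=-2$. Now let $s'\to s$ with $q(s')<0$, and minimize $g(s',y)-\zeta_2y+y^2$ over $y$. The minimizers tend to $0$, and on the line $x_1=s'$ all Clarke subgradients of $f$ have nonnegative second coordinate. In the limit we get $\zeta'\in\partial g(s,0)$ with $\zeta_2'=\zeta_2$ and $\Lambda^2(\zeta')\ge0$. Hence $|\zeta_1-\zeta_1'|\ge2/L$. The derivative of the convex function $g(\cdot,0)$ therefore jumps by at least $2/L$ at infinitely many points of a bounded interval, which is impossible.
\end{example}

Let $(g,\Lambda_f)$ and $(g,\Lambda_c)$ be matched pairs for the functions in \eqref{pb}. For $\zeta\in\partial g(x)$, our model is
\begin{equation}\label{eq:model}
\Model(y;x,\zeta)=\max\left\{\begin{array}{l}f(x)+\inner{\Lambda_f(\zeta)}{y-x}-\tau_f(x),\\ c(x)+\inner{\Lambda_c(\zeta)}{y-x}\end{array}\right\}+g(y)-g(x)-\inner\zeta{y-x}.
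\end{equation}
It is convex in $y$ and continuous in $(y,x,\zeta)$. By \eqref{eq:descent},
\begin{equation}\label{eq:upper}
\Model(x;x,\zeta)=H(x;x)\qquad\text{and}\qquad H(\cdot;x)\le\Model(\cdot;x,\zeta).
\end{equation}
This is the model of \cite[\S 5]{SOR} for the convex component $g$ and the concave components $f-g$ and $c-g$, when the oracles return $\Lambda_f(\zeta)-\zeta$ and $\Lambda_c(\zeta)-\zeta$.

The condition we aim at does not involve the model:
\begin{equation}\label{eq:FJ}
0\in\Sigma(\bar x)+N_X(\bar x),\qquad
\Sigma(x)=\begin{cases}\pc f(x)&\text{if }c(x)<0,\\ \co\big(\pc f(x)\cup\pc c(x)\big)&\text{if }c(x)=0,\\ \pc c(x)&\text{if }c(x)>0.\end{cases}
\end{equation}
At a feasible point, this is the Fritz John necessary condition \cite{Clarke}. It gives the KKT conditions if $c(\bar x)<0$ or $0\notin\pc c(\bar x)+N_X(\bar x)$.

\section{Algorithm and Convergence Analysis}\label{sec:algo}

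Algorithm~\ref{algo} never asks for an arbitrary subgradient. It reuses the one that certifies optimality in the previous subproblem, as do Bregman methods with nonsmooth kernels \cite{Kiw,BBES}.

\begin{algorithm}[htb]
\caption{Proximal-type Method with Matched Subgradients}\label{algo}
\begin{algorithmic}[1]
\State Let $x^0\in X$, $\zeta^0\in\partial g(x^0)$ and $\mu>0$ be given
\For{$k=0,1,2,\dots$}
\State Compute $x^{k+1}=\argmin_{y\in X}\ \Model(y;x^k,\zeta^k)+\frac\mu2\norm{y-x^k}^2$
\State Take $\zeta^{k+1}\in\partial g(x^{k+1})$ from the optimality condition \eqref{eq:opt}
\EndFor
\end{algorithmic}
\end{algorithm}

The optimality condition of the subproblem is
\begin{equation}\label{eq:opt}
w^k:=(1-\alpha^k)\Lambda_f(\zeta^k)+\alpha^k\Lambda_c(\zeta^k)+\nu^k=\zeta^k-\zeta^{k+1}+\mu(x^k-x^{k+1}),
\end{equation}
with $\nu^k\in N_X(x^{k+1})$ and $\alpha^k\in[0,1]$. Here $\alpha^k=0$ if the first entry of the maximum in \eqref{eq:model} is strictly larger at $x^{k+1}$, and $\alpha^k=1$ if the second one is. The method does not stop when $x^{k+1}=x^k$, because $\zeta^k$ may still move. This is how it leaves a point that is only model critical.

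\begin{theorem}\label{thm:conv}
Apply Algorithm~\ref{algo} to \eqref{pb} with matched pairs $(g,\Lambda_f)$ and $(g,\Lambda_c)$, and suppose that $\{x^k\}_k$ is bounded. Then every cluster point $\bar x$ satisfies \eqref{eq:FJ}. If some iterate is feasible, so is $\bar x$.
\end{theorem}
\begin{proof}
\textbf{Claim 1: The steps vanish.} By \eqref{eq:upper},
\[
H(x^{k+1};x^k)+\tfrac\mu2\norm{x^{k+1}-x^k}^2\le[c(x^k)]_+ .
\]
If some iterate is feasible, all later ones are, and $f$ decreases by at least $\frac\mu2\norm{x^{k+1}-x^k}^2$ at each later step. Otherwise $c$ decreases by that amount at every step. Both functions are bounded along the sequence, so $x^{k+1}-x^k\to0$.

\textbf{Claim 2: Cluster points satisfy \eqref{eq:FJ}.} Let $x^{k_i}\to\bar x$ and fix an integer $p\ge1$. By Claim~1, $x^{k_i+j}\to\bar x$ for $0\le j\le p$. If $L$ is a Lipschitz constant of $g$, then $\norm{\zeta^k}\le L$, and all terms in \eqref{eq:opt} are bounded. Along these indices, the two entries of the maximum in \eqref{eq:model} tend to $-\rho[c(\bar x)]_+$ and $c(\bar x)$. Hence $\alpha^{k_i+j}$ is eventually $0$ if $c(\bar x)<0$, and eventually $1$ if $c(\bar x)>0$.

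By outer semicontinuity, along a subsequence each $w^{k_i+j}$ with $j<p$ converges to a point of the closed convex set $\Sigma(\bar x)+N_X(\bar x)$. The right-hand side of \eqref{eq:opt} telescopes, so the average of these $p$ limits has norm at most $2L/p$. Let $p\to\infty$.
\end{proof}

\section{Factorization of Definable Maps}\label{sec:proof}

We first factor Lipschitz maps, with bounds that do not depend on their Lipschitz constants. Subdifferentials are then reached by a limit.

\subsection{Families of Lipschitz Maps}

\begin{theorem}\label{thm:family}
Let $u_t:\R^n\to\R^m$ be a uniformly bounded definable family of maps, each of them Lipschitz. Then $u_t=\Lambda_t\circ\nabla g_t$ for definable families of nonexpansive maps $\Lambda_t:\R^n\to\R^m$ and convex functions $g_t$. Each $\nabla g_t$ is Lipschitz, $g_t(0)=0$, and the maps $\nabla g_t$ and $\Lambda_t$ are bounded uniformly in $t$.
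\end{theorem}

In this proof and in Appendix~\ref{ap}, the sets and maps we construct depend definably on $t$, which we omit. The letter $C$ and the symbol $O(\cdot)$ refer to constants that may change from line to line, but depend neither on $t$ nor on the point. Inequalities involving derivatives are meant almost everywhere.

\begin{proof}
Let $\eta=1/(1+\operatorname{Lip}u)$. Call a definable map \emph{admissible} if it is bounded by $C$ and $C/\eta$-Lipschitz. Put $d_Y=\dist(\cdot,Y)+\eta$, with $1/d_\emptyset=0$. We prove the following statement by induction on $k=1,\dots,n+1$.
\begin{quote}
$(S_k)$ There are a definable $C^1$ function $g$, an admissible map $U$ whose components include those of $u$ and of $\nabla g$, and a definable set $Y$ with $\dim Y\le n-k$, such that
\[
\lambda_i(\nabla^2g)\ge\sigma_i(DU)/C-C/d_Y\qquad\text{for all }i<k .
\]
\end{quote}
Statement $(S_1)$ holds with $g=0$ and $U=(u,0)$.

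\textbf{Claim 1: $(S_{n+1})$ implies the theorem.} Here $Y=\emptyset$, so $A=\nabla^2g\succeq0$ and $g$ is convex. With $M=(DU^\top DU)^{1/2}$ we have $A^2\preceq M^2$ and $\lambda_i(A)\ge\lambda_i(M)/C$ for all $i$. Thus $A$ and $M$ have the same kernel. On its orthogonal complement, $M^{-1}A^2M^{-1}$ is at most $I$ and has determinant at least $1/C$, so it is at least $I/C$. Therefore $\norm{Du\,v}\le C\norm{Av}$ for all $v$. After multiplying $g$ by a constant, we may take $C=1$ here.

For $\mu>0$, the map $\mu I+\nabla g$ is a bi-Lipschitz bijection. The derivative $Du(\mu I+A)^{-1}$ of $u\circ(\mu I+\nabla g)^{-1}$ has norm at most $1$, so this map is nonexpansive. Letting $\mu\to0$ gives
\[
\norm{u(x)-u(x')}\le\norm{\nabla g(x)-\nabla g(x')}\qquad\text{for all }x,x'.
\]
This defines a nonexpansive $\Lambda$ on the closure of the range of $\nabla g$, which is the convex set $\overline{\operatorname{dom}g^*}$. Compose $\Lambda$ with the projection onto this set, and subtract $g(0)$ from $g$.

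\textbf{Preparation of the induction step.} Assume $(S_k)$ with $k\le n$, and let $j=n-k$. By Lemma~\ref{lem:sing} and (F2), we can enlarge $Y$ to a nonempty finite union of graphs $\Gamma$ of $C$-Lipschitz maps on $\R^j$ such that $\sigma_k(DU)\le C/d_Y$. Lemma~\ref{lem:gap} then gives $\lambda_n(\nabla^2g)\ge-C/d_Y$.

For each graph $\Gamma=\{(s,\xi(s))\}$, write $x=(s,y)\in\R^j\times\R^k$ and set
\[
r=r_\Gamma(x)=\big(\norm{y-\xi(s)}^2+\eta^2\big)^{1/2}.
\]
Then $d_Y/C\le\min_\Gamma r_\Gamma\le Cd_Y$. Let $Z\subset\R^j$ be the set given by Lemma~\ref{lem:der} for $\xi$, or any larger closed definable set of dimension less than $j$. Define $\ell\ge0$ by
\[
\ell(s)^2=\max_{s'}\{\dist(s',Z)^2-2\norm{s-s'}^2\}.
\]
We have $\dist(\cdot,Z)\le\ell\le\sqrt2\dist(\cdot,Z)$. By (F5), the nonnegative function $\ell^2$ has a $4$-Lipschitz gradient. Hence $\norm{\nabla\ell}\le C$ and $\norm{\nabla^2\ell}\le C/\ell$ off $Z$. We call $\{r<\ell\}$ the \emph{core} of $\Gamma$. It shrinks when $Z$ grows.

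Let $Y'$ be the union over all graphs of the sets $\{(s,\xi(s)):s\in Z\}$, and put $e=1/d_{Y'}$. Then $\dim Y'\le j-1$. Since $d_{Y'}\le C(r+\ell)$,
\begin{equation}\label{eq:core}
1/\ell\le Ce\ \text{ on the core},\qquad 1/r\le Ce\ \text{ off the core}.
\end{equation}
We will enlarge $Z$ once. This only increases $e$, so earlier estimates remain valid. If $j=0$, we take $Z=Y'=\emptyset$, $\ell=\infty$ and $e=0$.

Let $J=[-D\xi\ \ I_k]$ and $p=(y-\xi(s))/r$, so that $\norm p\le1$. On $\{r<3\ell\}$ we have $s\notin Z$ and
\begin{equation}\label{eq:hessr}
\nabla r=J^\top p,\qquad\nabla^2r=\tfrac1rJ^\top(I_k-pp^\top)J+O(1/\ell).
\end{equation}
For any $k\times k$ matrix $Q\succeq0$, the matrix $J^\top QJ$ has $Q$ as a principal submatrix. By interlacing,
\begin{equation}\label{eq:inter}
J^\top QJ\succeq0\qquad\text{and}\qquad\lambda_i(J^\top QJ)\ge\lambda_i(Q)\quad\text{for }i\le k.
\end{equation}

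Fix a piecewise polynomial $C^2$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Suppose that $G$ is $C^2$ on $\{r<3\ell\}$ and satisfies there
\begin{equation}\label{eq:cut}
|G|\le Cr,\qquad\norm{\nabla G}\le C,\qquad\norm{\nabla^2G}\le C/r.
\end{equation}
Let $[G]=\chi(r/\ell)G$, extended by zero. The open sets $\{r<3\ell\}$ and $\{r>2\ell\}$ cover $\R^n$, because $r\ge\eta$. By the product rule, $[G]$ satisfies \eqref{eq:cut} on $\R^n$, and so its gradient is admissible. It equals $G$ on the core. Off the core, its Hessian is $O(e)$ by \eqref{eq:core}.

\textbf{Claim 2: The error $1/d_Y$ in $(S_k)$ can be replaced by $e$.} Let $\delta_\Gamma=[r_\Gamma]$ and $B=\sum_\Gamma\nabla^2\delta_\Gamma$. The matrix $I_k-pp^\top$ has at least $k-1$ eigenvalues equal to $1$. From \eqref{eq:core}--\eqref{eq:inter} and Weyl's inequalities,
\[
\lambda_n(B)\ge-Ce,\qquad\lambda_i(B)\ge\frac1{Cd_Y}-Ce\quad\text{for }i<k .
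\]
For a constant $K_1$, set $g_1=g+K_1\sum_\Gamma\delta_\Gamma$ and $U_1=(U,(\nabla\delta_\Gamma)_\Gamma,\nabla g_1)$. For $i<k$, Weyl's inequalities give two bounds, with $C$ independent of $K_1$:
\[
\lambda_i(\nabla^2g_1)\ge\frac{\sigma_i(DU)}C-\frac C{d_Y}-CK_1e,\qquad
\lambda_i(\nabla^2g_1)\ge\frac{K_1/C-C}{d_Y}-CK_1e .
\]
Fix $K_1$ so large that the coefficient of $1/d_Y$ in their sum is positive. Since $\norm{\nabla^2\delta_\Gamma}\le C/d_Y$, formula \eqref{eq:CF} gives $\sigma_i(DU_1)\le C\sigma_i(DU)+C/d_Y$ for all $i$. Writing $\sigma=\sigma_k(DU_1)$, we obtain
\begin{equation}\label{eq:stage1}
\lambda_i(\nabla^2g_1)\ge\frac{\sigma_i(DU_1)}C-Ce\ \ (i<k),\qquad\sigma\le\frac C{d_Y},\qquad\lambda_n(\nabla^2g_1)\ge-C(\sigma+e).
\end{equation}
The last inequality follows from the first and Lemma~\ref{lem:gap}.

It remains to add curvature of size $\sigma$ in one more direction, without creating larger singular values than we can match.

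\textbf{Claim 3:} \emph{After enlarging the sets $Z$, there are a definable function $G$ with admissible gradient, and functions $\kappa\ge0$ and $0\le a_\Gamma\le C$, such that}
\begin{gather}
\sigma\le C(\kappa+e),\qquad\lambda_k(\nabla^2G)\ge\kappa/C-Ce,\qquad\lambda_n(\nabla^2G)\ge-Ce,\label{eq:rad1}\\
\nabla^2G=\textstyle\sum_\Gamma a_\Gamma\nabla^2\delta_\Gamma+O(\kappa+e).\label{eq:rad2}
\end{gather}
Set $\sigma=0$ at points near which $U_1$ is not $C^1$, and fix a graph $\Gamma$. For $s\in\R^j$ and $\tau>\eta$, choose definably a point $x(s,\tau)$ of the sphere $\{(s,y):r(s,y)=\tau\}$ at which $\sigma$ is at least half its supremum on that sphere. Let $V(s,\tau)=U_1(x(s,\tau))$, and $V=0$ for $\tau\le\eta$.

The map $x(\cdot,\cdot)$ is a right inverse of the $C$-Lipschitz map $x\mapsto(s,r(x))$. Its derivative thus has rank $j+1=n-k+1$ and smallest singular value at least $1/C$. By \eqref{eq:CF}, $\sigma(x(s,\tau))\le C\norm{DV(s,\tau)}$. A null set of pairs $(s,\tau)$ corresponds to a null set of points $x$, so
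\[
\sigma(x)\le C\norm{DV(s,r(x))}.
\]

Apply Lemma~\ref{lem:prof} to $V$. It gives a rational $\varepsilon\in(0,\frac12]$, positive functions $b_l(s)$, and an exceptional set. Add to $Z$ this set and those given by Lemma~\ref{lem:der} for the $b_l$. From now on $\ell$, the core and $[\,\cdot\,]$ refer to the new $Z$. The functions $\delta_\Gamma$ are unchanged, and still equal $r$ on the new core. Define
\[
q(\tau,b)=\frac{\tau^\varepsilon}{\tau^\varepsilon+b^\varepsilon},\qquad\Psi(\tau,b)=\tau q(\tau,b),\qquad G_\Gamma=\sum_l\Psi(r,b_l(s)).
\]
Direct computation gives $q(1-q)\ge\frac14\min\{\tau/b,b/\tau\}^\varepsilon$ and
\[
\Psi_\tau=q+\varepsilon q(1-q),\qquad\tau\Psi_{\tau\tau}=\varepsilon q(1-q)\big(1+\varepsilon(1-2q)\big).
\]
With $q_l=q(r,b_l(s))$, let $\kappa_\Gamma=\frac1r\sum_lq_l(1-q_l)$ on the core and $\kappa_\Gamma=0$ elsewhere. Put $\kappa=\max_\Gamma\kappa_\Gamma$.

Given $x$, consider the graph with the smallest $r_\Gamma(x)$. By \eqref{eq:stage1}, $\sigma\le C\min\{1/r,\norm{DV}\}$. Off the core this is at most $Ce$. On the core it is at most $C(\kappa_\Gamma+1/\ell)$, by Lemma~\ref{lem:prof}. This proves the first inequality in \eqref{eq:rad1}.

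The function $q$ is a logistic function of $\log\tau-\log b$, and the first two derivatives of $\log b_l$ are $O(1/\ell)$ and $O(1/\ell^2)$. Hence $G_\Gamma$ satisfies \eqref{eq:cut}, and on the core
\begin{equation}\label{eq:hessG}
\nabla^2G_\Gamma=a_\Gamma\nabla^2r+a'_\Gamma\nabla r\nabla r^\top+O(1/\ell)
=J^\top\Big(\frac{a_\Gamma}r(I_k-pp^\top)+a'_\Gamma pp^\top\Big)J+O(e).
\end{equation}
Here $a_\Gamma=\sum_l\Psi_\tau(r,b_l)\in[r\kappa_\Gamma,C]$ and $a'_\Gamma=\sum_l\Psi_{\tau\tau}(r,b_l)\in[\kappa_\Gamma/C,C\kappa_\Gamma]$. The $k\times k$ matrix in \eqref{eq:hessG} is therefore at least $(\kappa_\Gamma/C)I_k$. Set $a_\Gamma=0$ off the core and $G=\sum_\Gamma[G_\Gamma]$. The first expression in \eqref{eq:hessG} gives \eqref{eq:rad2}. The second one, with \eqref{eq:inter} and Weyl's inequalities, gives the rest of \eqref{eq:rad1}.

\textbf{Claim 4: $(S_{k+1})$ holds.} Let $g_2=g_1+K_2G$ and $U_2=(U_1,\nabla g_2)$. By \eqref{eq:stage1} and \eqref{eq:rad1}, for a large constant $K_2$ and all $i\le k$,
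\[
\lambda_i(\nabla^2g_2)\ge K_2\lambda_k(\nabla^2G)+\lambda_n(\nabla^2g_1)\ge\kappa-Ce .
\]
We also have $\lambda_i(\nabla^2g_2)\ge\sigma_i(DU_1)/C-Ce$. For $i<k$ this follows from \eqref{eq:stage1} and $\lambda_n(\nabla^2G)\ge-Ce$. For $i=k$ it follows from the last display and $\sigma\le C(\kappa+e)$.

Finally, $\nabla g_1$ and all $\nabla\delta_\Gamma$ are among the components of $U_1$. So \eqref{eq:rad2} yields $\norm{DU_2v}\le C\norm{DU_1v}+C(\kappa+e)\norm v$, and by \eqref{eq:CF},
\[
\sigma_i(DU_2)\le C\big(\sigma_i(DU_1)+\kappa+e\big).
\]
The three estimates give $\lambda_i(\nabla^2g_2)\ge\sigma_i(DU_2)/C-Ce$ for $i\le k$. This is $(S_{k+1})$ for $(g_2,U_2,Y')$.
\end{proof}

\subsection{Set-Valued Maps}

\begin{theorem}\label{thm:setvalued}
Let $\Phi:\R^n\rightrightarrows\R^m$ be definable, with closed graph, bounded range and nonempty convex values, and single-valued on a dense set. Let $W\subseteq\gph\Phi$ be definable with $\dim W\le n$. Then there are a definable Lipschitz convex $g$ and a definable nonexpansive $\Lambda$ such that
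\[
W\subseteq\gph(\Lambda\circ\partial g)\subseteq\gph\Phi .
\]
\end{theorem}
\begin{proof}
By scaling, assume that $\Phi$ has values in $\mathbb B$. Add to $W$ the graph of a definable selection of $\Phi$. Take a cell decomposition in which $W$ is a union of cells $W_i$, lying over cells $S_i$ of a partition of $\R^n$. Each cell is mapped homeomorphically onto an open set by the projection on some coordinates, which we call its free coordinates.

As $\dim W_i\le n$, at most $\codim S_i$ coordinates of $w\in\R^m$ are free for $W_i$. Let $\iota_i:\R^m\to\R^n$ copy them into distinct non-free coordinates of $S_i$, with zeros elsewhere. For each base cell $S$, let $e_S$ be a unit vector along a non-free coordinate. If $S$ is open, only one $W_i$ lies over it, and we set $e_S=0$. For $t\in(0,1]$ and $\beta\ge1$, define
\begin{gather*}
p_{i,t}(x,w)=x+t\big(\iota_i(w)+3i\,e_{S_i}\big),\\
\hat u_{t,\beta}(y)=\argmin_{v\in\R^m}\ \sup_{i,\ (x,w)\in W_i}\Big\{\norm{v-w}^2+5\codim S_i-\beta\norm{y-p_{i,t}(x,w)}\Big\}.
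\end{gather*}
Call a triple $(i,x,w)$ \emph{active} if its term is within $\frac12$ of the supremum at $v=\hat u_{t,\beta}(y)$. The minimizer lies in the closed convex hull of the active $w$, since otherwise a small move towards that hull would lower the supremum. In particular, $\hat u_{t,\beta}(y)\in\mathbb B$, and the squared norms above are at most $4$. Comparison with a triple for which $x=y$ gives
\begin{equation}\label{eq:approx}
\hat u_{t,\beta}(y)\in\overline{\co}\ \Phi\big(y+C(t+1/\beta)\mathbb B\big).
\end{equation}

Let $W^\circ$ consist of the points $(x_0,w_0)\in W_i$, for any $i$, such that $x_0$ lies in the closure of no other base cell of dimension at most $\dim S_i$. By the frontier inequality, $W^\circ$ is dense in $W$. We claim that, for such a point and all small $t$,
\begin{equation}\label{eq:hit}
\lim_{\beta\to\infty}\hat u_{t,\beta}(y_t)=w_0,\qquad\text{where }y_t=p_{i,t}(x_0,w_0).
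\end{equation}
Indeed, comparison with $(i,x_0,w_0)$ shows that every active $(l,x,w)$ has $\codim S_l\ge\codim S_i$ and $\norm{y_t-p_{l,t}(x,w)}\le C/\beta$. For small $t$ and large $\beta$ this forces $S_l=S_i$. The map $p_{l,t}$ preserves the free coordinates of $x$, so $x\to x_0$ as $\beta\to\infty$. The offsets $3l\,e_{S_i}$ then force $l=i$. Thus $\iota_i(w)\to\iota_i(w_0)$ and $w\to w_0$, uniformly over active triples. This proves \eqref{eq:hit}.

Strong convexity gives $\norm{\hat u_{t,\beta}(y)-\hat u_{t,\beta}(y')}^2\le\beta\norm{y-y'}$. Let $u_{t,\beta}$ be the componentwise infimal convolution of $\hat u_{t,\beta}$ with $\beta^2\norm\cdot$. It is Lipschitz, and each component changes by at most $1/(4\beta)$. Theorem~\ref{thm:family} gives $u_{t,\beta}=\Lambda_{t,\beta}\circ\nabla g_{t,\beta}$. By the monotonicity theorem, the pointwise limits
\[
g=\lim_{t\to0}\lim_{\beta\to\infty}g_{t,\beta},\qquad\Lambda=\lim_{t\to0}\lim_{\beta\to\infty}\Lambda_{t,\beta}
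\]
exist and are definable. By equicontinuity, they are locally uniform limits along any sequence $(t_\nu,\beta_\nu)$ with $t_\nu\to0$ and $\beta_\nu\to\infty$ fast enough.

Along such a sequence, (F4) shows that every $w\in\Lambda(\partial g(x))$ is a limit of $u_{t_\nu,\beta_\nu}(x_\nu)$ with $x_\nu\to x$. Since $\Phi$ is upper semicontinuous and convex-valued, \eqref{eq:approx} gives $w\in\Phi(x)$. Conversely, \eqref{eq:hit} and (F4) give $W^\circ\subseteq\gph(\Lambda\circ\partial g)$, and the latter set is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi=\pc f_1\times\dots\times\pc f_m$, and fix a definable selection of each factor. Let $W$ be the set of $(x,w)\in\gph\Phi$ such that all blocks of $w$, except possibly one, agree with these selections at $x$. By (F3), $\dim W=n$. Apply Theorem~\ref{thm:setvalued}, and take for $\Lambda_i$ the blocks of $\Lambda$.
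\end{proof}

\section{Generic Setting}\label{sec:generic}

Clarke stationary points need not be local minimizers. We now show that a particular matched pair avoids the others in generic problems. Consider the unconstrained minimization of $f^a=f-\inner a\cdot$. With a matched pair $(g,\Lambda)$ for $f$, the method reads
\begin{equation}\label{eq:unc}
\begin{aligned}
x^{k+1}&=\argmin_y\ g(y)+\inner{\Lambda(\zeta^k)-a-\zeta^k}{y}+\tfrac\mu2\norm{y-x^k}^2,\\
\zeta^{k+1}&=\zeta^k-\Lambda(\zeta^k)+a-\mu(x^{k+1}-x^k),
\end{aligned}
\end{equation}
starting from $\zeta^0\in\partial g(x^0)$. Then $\zeta^k\in\partial g(x^k)$ for all $k$, and $f^a(x^k)$ is nonincreasing by \eqref{eq:descent}.

\begin{theorem}\label{thm:generic}
Every Lipschitz definable $f:\R^n\to\R$ has a matched pair with the following properties, for each $\mu>0$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For every $a$, every bounded sequence \eqref{eq:unc} satisfies $\liminf_k\dist(0,\pc f^a(x^k))=0$.
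\item There is a definable set $\mathcal N\subset\R^n$ of dimension less than $n$ such that, for $a\notin\mathcal N$, every bounded sequence $\{(x^k,\zeta^k)\}_k$ converges R-linearly.
\item For $a\notin\mathcal N$ and almost every $x^0$, the sequence $\{x^k\}_k$ is either unbounded or converges to a local minimizer of $f^a$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:constr}
Suppose that the feasible set $X^c$ of \eqref{pb} is nonempty, compact and definable, and that $f$ is $L$-Lipschitz. Run \eqref{eq:unc} with the pair that Theorem~\ref{thm:generic} gives for $f+(L+2)\dist(\cdot,X^c)$. For almost every $a\in\mathbb B$ and almost every $x^0$, the iterates converge R-linearly to a local minimizer of $f^a$ over $X^c$.
\end{corollary}
\begin{proof}
For $a\in\mathbb B$ the penalized objective is coercive, so the iterates are bounded. Its local minimizers are feasible, because it strictly decreases along the segment from an infeasible point to a nearest point of $X^c$.
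\end{proof}

The main obstacle in Theorem~\ref{thm:generic} is that $\zeta^k$ could move forever inside $\partial g(\bar x)$ while $x^k$ and $f^a(x^k)$ stay constant. We exclude this by examining the method at all length scales.

\subsection{Choice of the Model}

For $t\in(0,1]$, consider the Lasry--Lions regularization
\[
e_t(y)=\min_w\Big\{f(w)+\frac{\norm{w-y}^2}{2t}\Big\},\qquad f_t(x)=\max_y\Big\{e_t(y)-\frac{\norm{x-y}^2}t\Big\}.
\]
By (F5), $\nabla f_t$ is Lipschitz, and $\nabla f_t(x)\in\pc e_t(y(x))$. By Danskin's theorem, $\pc e_t(y)$ is the convex hull of the vectors $(y-w)/t\in\pc f(w)$ over the minimizers $w$. Hence $\nabla f_t(x)\in\co\pc f(x+2Lt\mathbb B)$, where $L$ is a Lipschitz constant of $f$.

Theorem~\ref{thm:family}, applied to $2\nabla f_t$, gives $\nabla f_t=\Lambda_t\circ\nabla g_t$ with $\frac12$-Lipschitz maps $\Lambda_t$. Let $(g,\Lambda)$ be the limit of $(g_t,\Lambda_t)$ as $t\to0$. By (F4), it is a matched pair for $f$. This is the pair in Theorem~\ref{thm:generic}.

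Fix $\mu>0$ and set
\[
\phi=g+\tfrac\mu2\norm\cdot^2,\qquad P=\nabla\phi^*,\qquad v=\Lambda\circ(I-\mu P),\qquad T=I-v+a.
\]
The map $v$ is $\frac12$-Lipschitz, so $T$ is a bi-Lipschitz bijection. In the variable $z^k=\mu x^k+\zeta^k$, iteration \eqref{eq:unc} becomes
\[
z^{k+1}=T(z^k),\qquad x^k=P(z^k),\qquad v(z^k)\in\pc f(x^k).
\]
Define $\phi_t,P_t,v_t,T_t$ in the same way from $(g_t,\Lambda_t)$. They converge locally uniformly to $\phi,P,v,T$. Moreover, $v_t=\nabla f_t\circ P_t$. The function $h_t=\phi_t-f_t+\inner a\cdot$ is convex by Proposition~\ref{prop:dc}, and $\nabla h_t=T_t\circ\nabla\phi_t$.

Where it exists, $DP_t$ is symmetric and positive definite. Apply Lemma~\ref{lem:der} to $v_t$, to $P_t$, to the eigenvalues of $DP_t$, and to a definable orthonormal eigenbasis. Let $Z_t$ be the resulting sets. Let $Z_0$ be the set of $z$ such that $(z,0)$ lies in the closure of $\{(z',t):t>0,\ z'\in Z_t\}$. Then $Z_0$ is closed, and $\dim Z_0<n$ by the frontier inequality. Every $z\notin Z_0$ is the center of an open ball on which the following holds, uniformly for small $t$:
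\begin{enumerate}[label=(R)]
\item $P_t$ is $C^2$, each eigenvalue of $DP_t$ varies by a bounded factor, the eigenvectors have bounded derivatives, and $v_t$ is bounded in $C^2$. In particular, $v_t\to v$ in $C^1$.
\end{enumerate}

Let $\mathcal N$ be the union of $v(Z_0)$, the critical values of $v$ on $\R^n\setminus Z_0$, and the set of $a$ for which $f^a$ has infinitely many Clarke stationary points. By Sard's theorem and (F3), $\dim\mathcal N<n$. For $a\notin\mathcal N$, the fixed points of $T$ lie outside $Z_0$, and $Dv$ is invertible at each of them. They form a discrete definable set, so there are finitely many.

\subsection{Limiting Models}

We call \emph{blow-up} any finite pointwise limit $\varphi$ of functions
\begin{equation}\label{eq:blow}
\varphi_\nu(y)=\frac{\phi_{t_\nu}(x_\nu+R_\nu y)-\phi_{t_\nu}(x_\nu)}{R_\nu},\qquad t_\nu\to0,\quad x_\nu\in\R^n,\quad R_\nu>0 .
\end{equation}
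The function $\phi$ is a blow-up. The class is stable under rescalings of the form \eqref{eq:blow} and, by a diagonal argument, under finite pointwise limits.

We call \emph{face} any set $A=\partial\varphi(x)$ with $\varphi$ a blow-up. Then $\ind_A^*=\varphi'(x;\cdot)$ is a blow-up as well. Consequently, the exposed subsets $\partial\ind_A^*(y)$ of a face are faces, and so are Hausdorff limits of faces. A blow-up $\varphi$ \emph{covers} a set $K$ if $K\subseteq\partial\varphi(B)$ for some bounded set $B$.

Let $A$ be a face of positive dimension, let $\mathcal V$ be the subspace parallel to it, and take $\varphi_\nu\to\ind_A^*$ as in \eqref{eq:blow}. For $z\in\aff A$, define
\[
Q_\nu(z)=\argmin_{y\in\mathcal V}\ \varphi_\nu(y)-\inner zy .
\]
After identifying $\aff A$ with $\mathcal V$, this is the inverse of the gradient of $\varphi_\nu|_{\mathcal V}$. Uniformly on compact subsets of $\ri A$,
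\begin{equation}\label{eq:Q}
Q_\nu(z)\to0\qquad\text{and}\qquad\nabla\varphi_\nu(Q_\nu(z))\to z .
\end{equation}
The first limit holds because $0$ is a sharp minimizer of $\ind_A^*-\inner z\cdot$ on $\mathcal V$, uniformly in such $z$. For the second, $\nabla\varphi_\nu(Q_\nu(z))-z$ is orthogonal to $\mathcal V$, while $\nabla\varphi_\nu(Q_\nu(z))$ approaches $A$ by (F4).

\begin{lemma}\label{lem:ri}
If a face $A$ contains a point $\bar z\notin Z_0$, then $\bar z\in\ri A$.
\end{lemma}
\begin{proof}
We may assume $d=\dim A\ge1$. Let $B$ be the ball around $\bar z$ given by (R), and let $\hat P_\nu=(\nabla\varphi_\nu)^{-1}$, so that $D\hat P_\nu=DP_{t_\nu}/R_\nu$. Take a closed $d$-dimensional ball $B'\subset B\cap\ri A$. By \eqref{eq:Q} and (R), for large $\nu$ the map $Q_\nu$ is $C^1$ on $B'$, and $DQ_\nu\succ0$ is the inverse of the Hessian of $\varphi_\nu|_{\mathcal V}$.

The divergence theorem and \eqref{eq:Q} give $\int_{B'}\operatorname{tr}DQ_\nu\to0$. Hence $DQ_\nu(z_\nu)\to0$ for some $z_\nu\in B'$, and $d$ eigenvalues of $\nabla^2\varphi_\nu(Q_\nu(z_\nu))$ tend to infinity. So the $d$ smallest eigenvalues of $D\hat P_\nu$ tend to zero at some points of $B$. By (R), they do so uniformly on $B$.

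By (F4), there are $\bar z_\nu\to\bar z$ with $\hat P_\nu(\bar z_\nu)\to0$. Consider the integral curves through $\bar z_\nu$ of the $d$ corresponding unit eigenvector fields, on a fixed small time interval around $0$. Along them $\hat P_\nu\to0$. By (R), a subsequence converges in $C^1$ to $d$ curves that pass through $\bar z$ with orthonormal velocities. By (F4), these curves lie in $\partial\ind_A^*(0)=A$, so their velocities span $\mathcal V$. A linear function that attains its maximum over $A$ at $\bar z$ vanishes on these velocities, and is thus constant on $A$. This means that $\bar z\in\ri A$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $K\ne\emptyset$ be compact. Suppose that, for every blow-up $\varphi$ covering $K$ and every $x$, the set $K\cap\partial\varphi(x)$ is either empty or equal to $K$. Then $K$ is a singleton.
\end{lemma}
\begin{proof}
Since $\phi$ covers $K$, some face contains $K$. Let $d$ be the least dimension of such a face, and suppose that $d\ge1$. Every $d$-dimensional face $A\supseteq K$ satisfies $K\subset\ri A$. Otherwise a proper exposed subset $\partial\ind_A^*(y)$ would meet $K$, hence contain it, and have smaller dimension.

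Fix such an $A$. For small $\delta>0$, let $K_\delta=(K+\delta\mathbb B)\cap\aff A\subset\ri A$. Let $\varrho_\nu>0$ be the diameter of $Q_\nu(K_\delta)$, and pick $y_\nu\in Q_\nu(K_\delta)$. Both tend to zero. By (F4), the gradients of
\[
y\mapsto\big(\varphi_\nu(y_\nu+\varrho_\nu y)-\varphi_\nu(y_\nu)\big)/\varrho_\nu
\]
approach $A$ uniformly on bounded sets. A subsequence of these functions therefore converges to a blow-up $\varphi$ whose subgradients all lie in $A$. The points $\hat Q_\nu(z)=(Q_\nu(z)-y_\nu)/\varrho_\nu$, $z\in K_\delta$, lie in $\mathcal V\cap\mathbb B$, so \eqref{eq:Q} gives $K\subseteq\partial\varphi(\mathcal V\cap\mathbb B)$. By hypothesis, $K\subseteq A_\delta:=\partial\varphi(x)\subseteq A$ for some $x\in\mathcal V$, and $\dim A_\delta=d$.

We have $K_\delta\not\subset\ri A_\delta$. Otherwise $x$ would be a sharp minimizer of $\varphi-\inner z\cdot$ on $\mathcal V$, uniformly in $z\in K_\delta$. Then $\hat Q_\nu\to x$ uniformly on $K_\delta$, although $\hat Q_\nu(K_\delta)$ has diameter $1$.

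Along some sequence $\delta\to0$, the sets $A_\delta$ converge to a face $A_0$ with $K\subseteq A_0\subseteq A$. It has dimension $d$, so $K\subset\ri A_0$. As these are convex bodies of $\aff A$, it follows that $K_\delta\subset\ri A_\delta$ for small $\delta$ in the sequence, a contradiction.
\end{proof}

\subsection{Convergence to Local Minimizers}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\textbf{Claim 1: Blow-ups give Lyapunov functions.} \emph{Let $K$ be compact with $T(K)=K$, and let $\varphi$ cover $K$. There is a continuous $E:K\to\R$ with $E\circ T\le E$. If $E$ is constant, then $T$ maps each compact set $K\cap\partial\varphi(x)$ into itself.}

Rescale $h_{t_\nu}$ as in \eqref{eq:blow}. The resulting convex functions have gradients $T_{t_\nu}\circ\nabla\varphi_\nu$, so a subsequence converges to a finite convex function $h$. By (F4), $z\in\partial\varphi(x)$ implies $T(z)\in\partial h(x)$. Since $\varphi$ covers $K=T(K)$, both $\varphi^*$ and $h^*$ have a subgradient in a fixed bounded set at every point of $K$. They are therefore finite and Lipschitz on $K$.

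Take $E=h^*-\varphi^*$, the dual objective of Toland \cite{Tol}. For $z\in K\cap\partial\varphi(x)$,
\[
\varphi^*(T(z))-\varphi^*(z)\ge\inner x{T(z)-z}\ge h^*(T(z))-h^*(z).
\]
Thus $E(T(z))\le E(z)$. If equality holds, the first inequality is an equality, which means that $T(z)\in\partial\varphi(x)$.

\textbf{Claim 2: Every nonempty compact set that $T$ maps into itself contains a fixed point.} By Zorn's lemma, it contains a minimal set $K$ with the same properties, and $T(K)=K$. For any blow-up covering $K$, the minimizers of $E$ form such a set too, so $E$ is constant. By Claim~1 and minimality, each $K\cap\partial\varphi(x)$ is empty or equal to $K$. Lemma~\ref{lem:sep} shows that $K$ is a singleton.

Applied to the set of cluster points of $\{z^k\}_k$, Claim~2 gives $\liminf_k\norm{v(z^k)-a}=0$. This proves (i).

\textbf{Claim 3: For $a\notin\mathcal N$, bounded sequences converge.} Let $K$ be the set of cluster points of $\{z^k\}_k$. Then $T(K)=K$, and $K$ is internally chain transitive \cite[Lem.~2.1]{HSZ}. That is, for every $\epsilon>0$, any two of its points are joined by a finite chain $z_0,z_1,\dots$ in $K$ with $\norm{z_{i+1}-T(z_i)}<\epsilon$. Let $\varphi$ cover $K$.

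Suppose that $E$ is not constant. Pick $b\in(\min E,\max E)$ different from the values of $E$ at the finitely many fixed points in $K$, and let $F=\{E\le b\}$. For $z\in F$, the values $E(T^k(z))$ decrease to the common value of $E$ at the cluster points of this orbit. One of these is a fixed point by Claim~2, so the limit is less than $b$. By compactness, $E<b$ on $T^p(F)$ for some $p\ge1$. A sufficiently fine chain that starts in $F$ then returns to $F$ every $p$ steps, and satisfies $E<\max E$ in between. It never reaches a maximizer of $E$, a contradiction.

So $E$ is constant, and $T$ maps each $K\cap\partial\varphi(x)$ into itself. Suppose that two of these sets, for $x$ and $x'$, intersect. By Claim~2 they share a fixed point $\bar z$. By Lemma~\ref{lem:ri}, $\bar z\in\ri\partial\varphi(x)\cap\ri\partial\varphi(x')$. Monotonicity gives $\inner{z-\bar z}{x-x'}\ge0$ for all $z\in\partial\varphi(x)$, and equality must hold because $\bar z$ is a relative interior point. Hence $\varphi(x')=\varphi(x)+\inner z{x'-x}$, that is, $z\in\partial\varphi(x')$. By symmetry, $\partial\varphi(x)=\partial\varphi(x')$.

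The nonempty sets $K\cap\partial\varphi(x)$ thus partition $K$. Each contains a fixed point, so there are finitely many. A fine chain cannot pass from one to another, so there is only one. By Lemma~\ref{lem:sep}, $K$ is a single fixed point.

\textbf{Claim 4: For $a\notin\mathcal N$, the fixed points are hyperbolic.} Let $T(\bar z)=\bar z$. By (R), $f_t$ is $C^2$ on the image under $P_t$ of a fixed neighborhood of $\bar z$, and $Dv_t=\nabla^2f_t\,DP_t$ there. This matrix is similar to $DP_t^{1/2}\,\nabla^2f_t\,DP_t^{1/2}$. Its eigenvalues are therefore real, with the same signs as those of $\nabla^2f_t$. In the limit, the eigenvalues of $Dv(\bar z)$ are real, and they lie in $[-\frac12,\frac12]\setminus\{0\}$. Hence $DT(\bar z)$ has no eigenvalue of modulus $1$.

By the stable manifold theorem \cite{Shub}, an orbit converging to $\bar z$ eventually lies in the local stable manifold and converges R-linearly. This proves (ii). If $Dv(\bar z)$ has a negative eigenvalue, that manifold has dimension less than $n$. Since $T^{-1}$ and $P$ are Lipschitz, the points $x^0=P(z^0)$ whose orbit converges to $\bar z$ then form a null set, by the usual argument \cite{DD}. Part (iii) now follows from the last claim.

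\textbf{Claim 5: If $a\notin\mathcal N$ and all eigenvalues of $Dv$ at a fixed point $\bar z$ are positive, then $P(\bar z)$ is a local minimizer of $f^a$.} By $C^1$ convergence, there are $z_t\to\bar z$ with $v_t(z_t)=a$. At $x_t=P_t(z_t)$ we have $\nabla f_t(x_t)=a$, and $\nabla^2f_t(x_t)\succ0$ for small $t$. Let $e_t^a$ and $f_t^a$ be the two regularizations of $f^a$. Completing squares gives
\[
f_t^a(x)=f_t(x+\tfrac t2a)-\inner ax+\text{const}.
\]
So $\hat x=x_t-\frac t2a$ is a nondegenerate local minimizer of $f_t^a$.

By (F5), the maximizer defining $f_t^a(x)$ is $y(x)=x+\frac t2\nabla f_t^a(x)$. This is a local diffeomorphism that fixes $\hat x$. For $x$ near $\hat x$,
\[
e_t^a(y(x))\ge f_t^a(x)\ge f_t^a(\hat x)=e_t^a(\hat x),
\]
so $\hat x$ locally minimizes $e_t^a$. If $w$ attains the minimum defining $e_t^a(\hat x)$, then $\hat x$ also locally minimizes the majorant $f^a(w)+\norm{w-\cdot}^2/(2t)$, and hence $w=\hat x$. Thus $f^a(\hat x)=e_t^a(\hat x)\le e_t^a(y)\le f^a(y)$ for $y$ near $\hat x$.

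The points $x_t-\frac t2a$ are therefore local minimizers of $f^a$, and they converge to $P(\bar z)$. As $f^a$ has finitely many Clarke stationary points, they equal $P(\bar z)$ for small $t$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For Lipschitz data definable in a polynomially bounded o-minimal structure, the convex-plus-concave structure assumed in \cite{SOR} is always available, and its subgradients can be matched by a Lipschitz map. One convex model per iteration then suffices for Clarke stationarity. With a suitable pair, it also suffices for local minimality in generic problems.

These are existence results. We have not bounded the size of a description of $g$ and $\Lambda$, and our subproblems are solved exactly. Natural next steps are explicit matched pairs for sums of maxima and an analysis of inexact subproblems. We also do not know whether Theorem~\ref{thm:main} holds without polynomial boundedness, which is used only in Lemmas~\ref{lem:der} and \ref{lem:prof}.

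\appendix
\section{On Derivatives in Definable Families}\label{ap}

We keep the conventions stated after Theorem~\ref{thm:family}. Estimates like the first one are standard in Lipschitz geometry, see \cite{NV}. We include a proof because we need uniformity in the parameter. The lemma extends to finitely many functions, and to vector-valued maps, by taking unions of the sets $Z$.

\begin{lemma}\label{lem:der}
Let $b:\R^j\to\R$ be a definable family, with $j\ge1$. There is a definable family of nonempty closed sets $Z$ with $\dim Z<j$, off which $b$ is $C^2$ and
\[
\norm{\nabla b}\le\frac{C|b|}{\dist(\cdot,Z)},\qquad\norm{\nabla^2b}\le\frac{C\norm{\nabla b}}{\dist(\cdot,Z)}.
\]
\end{lemma}
\begin{proof}
By cell decomposition, choose $Z\ni0$ such that, off $Z$, the function $b$ is $C^2$, and the signs of $b$, $\partial_ib$ and, where $b\ne0$, $\partial_i(\partial_ib/b)$ are locally constant. Let $s\notin Z$. If $b(s)=0$, then $\nabla b(s)=0$. Otherwise put $d=\dist(s,Z)$ and $N=d\,|\partial_ib(s)/b(s)|$.

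On one of the two segments of length $d/2$ that start at $s$ and are parallel to the $i$th axis, $\partial_i\log|b|$ has constant sign and modulus at least $N/d$. The larger of the values of $|b|$ at its endpoints is thus at least $\exp(N/2)$ times the smaller. If $N$ were unbounded over all $(t,s)$, definable choice would turn this ratio into a definable function of one variable with exponential growth. This contradicts polynomial boundedness, and proves the first inequality. For the second, apply the first to each $\partial_ib$.
\end{proof}

\begin{lemma}\label{lem:sing}
Let $U:\R^n\to\R^m$ be admissible and $1\le k\le n$. There is a definable family $Y$ with $\dim Y\le n-k$ and $\sigma_k(DU)\le C/d_Y$.
\end{lemma}
\begin{proof}
Let $\sigma=\sigma_k(DU)$ on the open dense set where $U$ is $C^1$, and $\sigma=0$ elsewhere. We may ignore parameters for which $\sigma\equiv0$. The function
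\[
\varrho(x)=\inf_y\{\norm{x-y}+1/\sigma(y)\}
\]
is finite, positive and $1$-Lipschitz, and $\varrho\le1/\sigma$. For $j=n,n-1,\dots,n-k$ we construct $Y_j$ with $\dim Y_j\le j$ and $\dist(\cdot,Y_j)\le C\varrho$. Since also $\eta\le C/\sigma$, the set $Y=Y_{n-k}$ will prove the lemma. Start with $Y_n=\R^n$.

Let $j>n-k$. By (F2), we may assume that $Y_j$ is a finite union of Lipschitz graphs $\gamma(s)=(s,\xi(s))$, $s\in\R^j$. For each graph, choose $y(s)$ definably with
\[
\norm{y(s)-\gamma(s)}+1/\sigma(y(s))\le2\varrho(\gamma(s)).
\]
Write the first $j$ coordinates of $y(s)$ as $s+w(s)$. Apply Lemma~\ref{lem:der} to $y$, $w$ and $U\circ y$. For $s\notin Z$ and $d=\dist(s,Z)$, we get
\[
\norm{Dw(s)}\le C\varrho(\gamma(s))/d,\qquad\norm{D(U\circ y)(s)}\le C/d .
\]
If $\norm{Dw(s)}>\frac12$, then $d\le C\varrho(\gamma(s))$. Otherwise $\norm{Dy(s)v}\ge\norm v/2$ for all $v$. Then $DU(y(s))$ has norm at most $C/d$ on a subspace of dimension $j\ge n-k+1$. By \eqref{eq:CF}, $\sigma(y(s))\le C/d$, and again $d\le C\varrho(\gamma(s))$.

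Let $Y_{j-1}$ be the union of the sets $\gamma(Z)$. If $\gamma(s)$ is a point of $Y_j$ nearest to $x$, then
\[
\dist(x,Y_{j-1})\le\norm{x-\gamma(s)}+C\varrho(\gamma(s))\le C\varrho(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:prof}
Let $V:\R^j\times(0,\infty)\to\R^m$ be a uniformly bounded definable family, with $j\ge0$. There are a rational $\varepsilon\in(0,\frac12]$, finitely many definable families of positive functions $b_l$ on $\R^j$, and a definable family of closed sets $Z$ with $\dim Z<j$, such that
\[
\min\Big\{\frac1\tau,\norm{DV(s,\tau)}\Big\}\le\frac{C\,\theta(s,\tau)^\varepsilon}\tau+\frac C{\dist(s,Z)},\qquad\theta(s,\tau)=\max_l\min\Big\{\frac\tau{b_l(s)},\frac{b_l(s)}\tau\Big\}.
\]
\end{lemma}
\begin{proof}
If $j=0$, the steps involving derivatives in $s$ are omitted. Apply Lemma~\ref{lem:der} to $V(\cdot,\tau)$, with $\tau$ as an extra parameter. It gives sets $Z^\tau\subset\R^j$ with $\norm{D_sV(s,\tau)}\le C/\dist(s,Z^\tau)$. The set $\{(s,\tau):s\in Z^\tau\}$ has dimension at most $j$. Its fibers over $s$ are therefore finite for $s$ outside a closed set $Z$ with $\dim Z<j$.

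Let $\omega=\min\{1,\tau\norm{\partial_\tau V}\}$. By the monotonicity theorem and uniform finiteness, we can choose finitely many positive definable $b_l$, with $b_1=1$, that have two properties for $s\notin Z$. First, the values $b_l(s)$ include all $\tau$ with $s\in Z^\tau$. Second, on each interval into which they cut $(0,\infty)$, the map $V(s,\cdot)$ is $C^1$ with monotone components, and $\omega(s,\cdot)$ is monotone. Enlarge $Z$ so that Lemma~\ref{lem:der} holds for the $b_l$.

\emph{The derivative in $\tau$.} On each of these intervals $(\tau_0,\tau_1)$,
\[
\int_{\tau_0}^{\tau_1}\omega\,\frac{d\tau}\tau\le\int_{\tau_0}^{\tau_1}\norm{\partial_\tau V}\,d\tau\le C.
\]
Let $\omega(s,\tau)>0$. If $\omega(s,\cdot)$ is nondecreasing, then $\tau_1<\infty$ and $\omega\log(\tau_1/\tau)\le C$. If it is nonincreasing, then $\tau_0>0$ and $\omega\log(\tau/\tau_0)\le C$. In both cases $\omega\log(1/\theta)\le C$. The supremum of $\omega$ over all such $(t,s,\tau)$ with $\theta\le\theta_0$ is thus a definable function of $\theta_0$ that tends to $0$ at $0$. By (F1), $\omega\le C\theta^\varepsilon$, and we may take $\varepsilon\le\frac12$.

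\emph{The derivative in $s$.} If $\theta\ge\frac12$, the lemma holds because $1/\tau\le2\theta^\varepsilon/\tau$. Suppose that $\theta<\frac12$. By Lemma~\ref{lem:der}, each $b_l$ changes by a factor less than $2$ on the ball of radius $\dist(s,Z)/C$ around $s$. No $b_l$ takes the value $\tau$ there, so this ball misses $Z^\tau$. Hence $\norm{D_sV(s,\tau)}\le C/\dist(s,Z)$. Adding the two estimates completes the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $A$ be a symmetric $n\times n$ matrix with $\norm{Av}\le\norm{Mv}$ for all $v$. Let $1\le k\le n$, $\alpha\in(0,1]$ and $e\ge0$, and suppose that $\lambda_i(A)\ge\alpha\sigma_i(M)-e$ for all $i<k$. Then
\[
\lambda_n(A)\ge-\alpha^{1-k}\big(\sigma_k(M)+ke\big).
\]
\end{lemma}
\begin{proof}
We may assume that $\nu=-\lambda_n(A)>0$. By \eqref{eq:CF}, $\sigma_i(M)\ge\sigma_i(A)$ for all $i$, so $\sigma_1(M)\ge\nu$. Let $i<k$. If $\lambda_i(A)>0$, then $A$ has $i+1$ eigenvalues of modulus at least $\min\{\nu,\lambda_i(A)\}$, and hence
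\[
\sigma_{i+1}(M)\ge\min\{\nu,\ \alpha\sigma_i(M)-e\}.
\]
If $\lambda_i(A)\le0$, the same inequality holds because its right-hand side is nonpositive. By induction, $\sigma_k(M)\ge\alpha^{k-1}\nu-(k-1)e$.
\end{proof}

\end{document}
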